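\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reinforcement learning at the optimal rate\\ without knowledge of the problem constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast a stochastic approximation method can converge when its strong monotonicity constant $L$, its noise level $\sigma$ and its growth constant are all unknown. The starting point is the convergence theorem of Mounjid and Lehalle for reinforcement learning with adaptive learning rates. First, we show that their sign search algorithm can converge to a wrong limit under their assumptions. Second, under the same conditions on the problem, we construct a two-level sign search whose mean squared error after $N$ observations is at most $C\sigma^2/(L^2N)+O(N^{-2})$, with $C$ universal. This is the minimax rate for known constants. It holds for asynchronous observations and in any separable Hilbert space, and it requires only second moments and no continuity. Third, we deduce that the $\log\log N$ factors in the best known bounds for parameter-free strongly convex stochastic optimization can be removed.
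\end{abstract}

\section{Introduction}

Let $\cZ$ be a finite or countable state space. Many problems of reinforcement learning (RL) ask for a vector $q^*\in\R^{\cZ}$ that solves
\begin{equation}\label{eq:pb}
M(q,z):=\E[m(q,X(z),z)]=0,\qquad \forall z\in\cZ,
\end{equation}
where the law of $X(z)$ is unknown. At time $n$ the learner sees one state $Z_n$ and one sample $X_{n+1}$ of $X(Z_n)$. The usual method is the asynchronous Robbins--Monro recursion \cite{RM}
\begin{equation}\label{eq:RL}
q_{n+1}(Z_n)=q_n(Z_n)-\gamma_n(Z_n)\,m(q_n,X_{n+1},Z_n).
\end{equation}
Mounjid and Lehalle \cite{ML} study \eqref{eq:RL} and a variant, PASS, in which the signs of the observations drive the learning rate. Their Theorem~1 asserts that both converge when $M$ is strongly monotone towards $q^*$, with constant $L$, and the second moment of $m$ grows at most quadratically. It bounds the error by a convolution of implicitly defined sequences and gives no explicit rate. The learning rate that they identify as optimal depends on $L$, on the noise level $\sigma$ and on the current error, none of which is observed.

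The best possible mean squared error after $N$ observations is of order $\sigma^2/(L^2N)$. The choice $\gamma_n=\eta/n$ gives the asymptotic variance $\eta^2\sigma^2/(2\eta L-1)$ in the linear case, provided $2\eta L>1$ \cite{Sacks}, so $\eta$ has to be tuned to $L$. The finite-time $O(1/N)$ theory, including its asynchronous versions, also tunes the step size to the contraction constant \cite{QW,CM}. Slope estimation \cite{LR} and averaging \cite{PJ} avoid this tuning, but they rely on a derivative of $M$ at $q^*$, which the assumptions of \cite{ML} do not provide.

Without a derivative, the adaptive methods that we know lose an unbounded factor. The restart scheme of Juditsky and Nesterov \cite{JN} loses $\log N$. In dimension one, the sequential bisection of Yu, Banerjee and Ritov \cite{YBR} loses $\log^3N$ and uses a known sub-Gaussian scale. The closest result is due to Carmon and Hinder \cite[Theorem~4]{CH22}, who lose only a power of $\log\log N$ for strongly convex objectives with bounded stochastic gradients. The grid search of Lawrence et al.\ \cite[Section~2.1]{LKBCH} also has double-logarithmic terms. That paper removes such terms for an unknown initial distance, but it does so by empirical risk minimization and counts samples rather than gradient evaluations. For gradient evaluations and merely convex objectives, a double-logarithmic loss is unavoidable \cite{CH24}. Lossless adaptation to quadratic growth was obtained recently by Jiang, Tang and Zhang \cite{JTZ} for exact function values and subgradients. We obtain it with noisy observations.

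The paper makes the following contributions.
\begin{itemize}
\item We show that Theorem~1 of \cite{ML} fails for PASS as stated (Proposition~\ref{prop:pass}). A stronger theorem therefore needs a different algorithm.
\item We introduce the Tilted Sign Search (TSS). It evaluates $m$ once per observation and takes no problem constant as input. In a Hilbert space, its mean squared error is at most $C\sigma^2/(L^2N)+O(N^{-2})$ (Theorem~\ref{th:vec}).
\item In the asynchronous setting of \cite{ML}, we prove the same rate in terms of the number of visits, for an arbitrary visiting process. We also obtain almost sure convergence and a matching lower bound (Theorem~\ref{th:async} and Proposition~\ref{prop:low}).
\item For convex objectives with quadratic growth and stochastic gradients bounded by $G$, we reach the optimality gap $CG^2\log(2/\alpha)/(LN)$ with probability $1-\alpha$, for all $N$ above an explicit threshold (Theorem~\ref{th:cvx}). This removes the double-logarithmic loss of \cite{CH22}.
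\end{itemize}

Section~\ref{sec:RL} fixes the framework and examines PASS. Section~\ref{sec:policy} presents TSS and the main results, and Section~\ref{sec:ex} gives three examples. The proofs are in the appendix. The letter $C$ denotes a universal constant that may change from line to line.

\section{Reinforcement learning and past sign search}\label{sec:RL}

The processes $(Z_n)$ and $(X_n)$ are adapted to a filtration $(\cF_n)$. Given $\cF_n$, the variable $X_{n+1}$ has the law of $X(z)$ with $z=Z_n$. The process $Z$ need not be Markov, and it may depend on past decisions. The initial guess $q_0$ is deterministic. As in \cite{ML}, we fix weights $\nu_z\ge0$ and write
\[
n(z)=\#\{k<n: Z_k=z\},\qquad e^n(z)=(q_n(z)-q^*(z))^2,\qquad E^n=\sum_{z}\nu_z e^n(z).
\]

PASS replaces $\gamma_n$ in \eqref{eq:RL} by $h(\hat\gamma_n,\gamma_n)$ when the current value of $m$ has the same sign as the previous value at that state, and by $l(\hat\gamma_n,\gamma_n)$ otherwise. Here $\hat\gamma_n$ is the last rate used. The analysis in \cite{ML} requires $l(\cdot,\gamma)\ge\gamma$ and $h(\cdot,\gamma)\le r_1\gamma$ for some $r_1\ge1$.

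\begin{prop}\label{prop:pass}
Take a single state, $m(q,x)=q-x$ and Bernoulli samples of mean $q^*=1/3$. Let $q_0=1/2$, $\gamma_n=1/(n+3)$, $h(\cdot,\gamma)=2\gamma$ and $l(\cdot,\gamma)=\gamma$. All the hypotheses of \cite[Theorem~1]{ML} hold, but PASS converges almost surely to $2/7$.
\end{prop}

The proof is in Appendix~\ref{app:pass}. The step of PASS is correlated with the observation that it multiplies, which creates a bias when the noise is asymmetric. The proof of \cite[Proposition~4]{ML} treats the ratio $\E[\hat\gamma m\mid\cF_n]/\E[m\mid\cF_n]$ as an average of values of $\hat\gamma$, and this is not valid when $m$ changes sign. The objection does not concern \eqref{eq:RL} with predictable steps. In our policy, each query point is fixed before the sample used at that point is drawn.

\section{Optimal policy for the learning rate}\label{sec:policy}

We first work in a separable real Hilbert space $H$, with closed balls $\Ball(c,r)$. An \emph{evaluation} at $q\in H$ returns $m(q,X)\in H$, where $m$ is measurable and $X$ is a fresh independent sample from a fixed law. We set $M(q)=\E[m(q,X)]$.

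A \emph{design} is a triple $\cC=(c,r,\mu)$, where $r>0$ and $\mu$ is a finitely supported probability measure on $\Ball(c,r)$. A \emph{tilt} is a vector $F\in H$ that is added to the observations. The inner level of the policy shrinks a design. The upper level chooses the tilts and the starting radii.

\subsection{The inner level}

\begin{alg}[RUN]\label{alg:run}
The inputs are a centre $c$, a radius $r$, a tilt $F$ and an even integer $n\ge2$. Start from $S_0=0$ and $V_0=0$. For $i=1,\dots,n$, with the convention $0/0=0$, set
\begin{gather*}
x_i=c-\frac{r\,S_{i-1}}{\sqrt{V_{i-1}+\|S_{i-1}\|^2}},\qquad g_i=m(x_i,X_i)+F,\\
S_i=S_{i-1}+g_i,\qquad V_i=V_{i-1}+\|g_i\|^2 .
\end{gather*}
Return $\bar x=\frac1n\sum_{i\le n}x_i$. The run \emph{settles} if $\|S_k\|^2\le V_k$ for some $k\in[n/2,n]$. In that case it also returns the design $(c,r,\mu)$, where $\mu$ is the empirical measure of $x_1,\dots,x_k$ for the first such $k$.
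\end{alg}

This recursion is a scale-free form of dual averaging \cite{Nes,OP}, with a learning rate proportional to $r$. Since $\|S_k\|^2-V_k=2\sum_{i<j\le k}\ip{g_i}{g_j}$, settling is a sign test on all pairs of past observations. The rules of \cite{Kesten,DJ,ML} test consecutive pairs.

\begin{alg}[DESCENT]\label{alg:desc}
The inputs are a design $\cC=(c,r,\mu)$, a tilt $F$, a length $n$ and a number of stages $T$. Set $c_1=c$ and $r_1=8r$. For $t=1,\dots,T$, call $\mathrm{RUN}(c_t,r_t,F,n)$, let $c_{t+1}$ be the average that it returns, and set $r_{t+1}=r_t/2$. Return the design of the last run that settled, or $\cC$ if none did.
\end{alg}

Halving the radius between stages is the classical restart device \cite{JN,HK}.

\subsection{The upper level}

Fix $J=2^D$ with $D\in\mathbb N$, and an even integer $\ell\ge2$. Put $n_j=4^{D-j}\ell$ for $0\le j\le D$.

\begin{alg}[SEARCH]\label{alg:search}
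The inputs are a depth $j$ and a tilt $F$. If $j=D$, return $\mathrm{DESCENT}(\cC_0,F,n_D,2J+6)$, where $\cC_0$ has centre $q_0$, radius $J^22^J$ and the point mass at $q_0$ as its measure. If $j<D$, proceed as follows.
\begin{enumerate}
\item Compute $(c',r',\mu')=\mathrm{SEARCH}(j+1,F)$.
\item Draw $Y_1,\dots,Y_{n_j}$ independently from $\mu'$ and measure the residual $g=F+\frac1{n_j}\sum_i m(Y_i,X_i)$.
\item Compute $(c'',r'',\mu'')=\mathrm{SEARCH}(j+1,F+7g)$.
\item With $R=r'+r''+\|c'-c''\|$, form
\begin{equation}\label{eq:mix}
\cC=\big(c',\,5R,\,\tfrac78\mu'+\tfrac18\mu''\big),
\end{equation}
and return $\mathrm{DESCENT}(\cC,F,n_j,11)$.
\end{enumerate}
\end{alg}

This recursion is the new ingredient. The first call leaves a residual $g$. The second call finds points at which $M+F$ averages to about $-7g$. In the mixture \eqref{eq:mix} the residual cancels, and the error of the second call is divided by $8$. One accurate solution is thus built from two solutions that are four times less accurate, in the spirit of iterative refinement for linear systems \cite{Wil}. The right radius has to be found among about $\log N$ dyadic values, and a noisy bisection over these values is the source of the $\log\log N$ loss. Here that wide search takes place only at depth $D$, where very low accuracy is enough.

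The call $\mathrm{SEARCH}(0,0)$ uses at most
\begin{equation}\label{eq:cost}
\sum_{j<D}2^j\cdot 12n_j+J(2J+6)n_D\le 24n_0+8n_0=32n_0
\end{equation}
evaluations. We boost its confidence by the majority rule of \cite{NY,HS}.

\begin{alg}[TSS]\label{alg:tss}
The inputs are $q_0$, a budget $N\ge1$ and an integer $K\ge1$. Let $J$ be the smallest power of two with $2^J\ge2N$, and let $\ell=2\lfloor N/(128KJ^2)\rfloor$. If $\ell=0$, return $\hat q_N=q_0$. Otherwise, call $\mathrm{SEARCH}(0,0)$ independently $2K-1$ times, which gives designs $(c_i,r_i,\mu_i)$. Let $R_i$ be the $K$-th smallest of the numbers $\|c_i-c_l\|+r_l$, $1\le l\le 2K-1$. Let $(\hat c,\hat R)$ be the first pair $(c_i,R_i)$ with minimal $R_i$. Return the projection $\hat q_N$ of $\hat c$ on $\Ball(q_0,N)$.
\end{alg}

By \eqref{eq:cost}, TSS uses at most $N$ evaluations. For problem \eqref{eq:pb} we run one copy per state.

\begin{alg}[Asynchronous TSS]\label{alg:async}
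For $z\in\cZ$ and $y\in\R$, let $m_z(y,x)=m(q_0^{z,y},x,z)$, where $q_0^{z,y}$ is $q_0$ with its coordinate $z$ replaced by $y$. For each $i\ge0$, use the visits to $z$ numbered $2^i,\dots,2^{i+1}-1$ to run TSS on $m_z$, with $H=\R$, initial point $q_0(z)$, budget $2^i$ and $K=5$. Let $q_n(z)$ be the output of the last block of visits completed before time $n$, or $q_0(z)$ if there is none.
\end{alg}

\subsection{Assumptions}

\begin{Assumption}[Vector form]\label{as:vec}
There are $q^*\in H$, $L>0$, $B\ge L^2$ and $\sigma,\beta\ge0$ such that, for all $q\in H$,
\[
\ip{M(q)}{q-q^*}\ge L\|q-q^*\|^2-\beta\|q-q^*\|,\qquad
\E\|m(q,X)\|^2\le\sigma^2+B\|q-q^*\|^2 .
\]
\end{Assumption}

The main case is $\beta=0$, and the slack $\beta$ is used in Section~\ref{sec:flat}. The field $M$ need not be continuous, monotone or a gradient.

\begin{Assumption}[Coordinate form]\label{as:coord}
There are $q^*\in\R^{\cZ}$, $L>0$, $B\ge L^2$ and $\sigma_z\ge0$ such that, for all $q\in\R^{\cZ}$ and $z\in\cZ$,
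\begin{gather*}
M(q,z)\,(q(z)-q^*(z))\ge L\,(q(z)-q^*(z))^2,\\
\E[m(q,X(z),z)^2]\le\sigma_z^2+B\,(q(z)-q^*(z))^2 .
\end{gather*}
\end{Assumption}

The assumptions of \cite{ML} are written along iterates that start from an arbitrary point. We read them as conditions on $m$ that hold at every $q$, and they then imply Assumption~\ref{as:coord}. The first inequality is their Assumption~2. For the second, apply their Assumption~3 to independent copies $X,X'$ of $X(z)$ and use $\E[m(q^*,X',z)]=0$. This gives $\sigma_z^2=B(1+2\operatorname{Var}X(z))$.

Under either assumption, we write $\kappa=B/L^2\ge1$.

\subsection{Main results}

The \emph{size} of a design $(c,r,\mu)$ is $r+\|c-q^*\|$. We call the design an \emph{$(F,\varepsilon)$-certificate} if
\begin{equation}\label{eq:cert}
\int\ip{M(x)+F}{x-y}\,d\mu(x)\le\varepsilon\,(r+\|y-c\|),\qquad\forall y\in H.
\end{equation}
This is a variant of the accuracy certificates of \cite{NOR}. Related certificates drive the methods of \cite{CH22,JTZ}.

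\begin{prop}\label{prop:search}
Let Assumption~\ref{as:vec} hold, with $\|q_0-q^*\|\le2^J$. Let $u\in[2^{-J},2^J]$ satisfy $u\ge5120\beta/L$. With probability at least
\[
1-\frac{C}{n_0}\Big(\frac{\sigma^2}{L^2u^2}+\kappa J^4\Big),
\]
$\mathrm{SEARCH}(0,0)$ returns a $(0,Lu/5120)$-certificate of size at most $u$.
\end{prop}

This is proved in Appendix~\ref{app:search}, and it leads to our main result.

\begin{theo}\label{th:vec}
Let Assumption~\ref{as:vec} hold and let $N\ge\|q_0-q^*\|$. The output of TSS has the following properties.
\begin{itemize}
\item For every $u\ge\max(1/N,\,5120\beta/L)$,
\begin{equation}\label{eq:tail}
\PP\big[\|\hat q_N-q^*\|>3u\big]\le
\Big[\frac{CK}{N}\Big(\frac{\sigma^2}{L^2u^2}+\kappa\log^4(2N)\Big)\Big]^K .
\end{equation}
\item If $\beta=0$ and $N\ge CK\kappa\log^4(2N)$, then with probability at least $1-e^{-K}$,
\begin{equation}\label{eq:hp}
\|\hat q_N-q^*\|^2\le \frac{CK\sigma^2}{L^2N}+\frac9{N^2}.
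\end{equation}
\item If $\beta=0$ and $K=5$, then
\begin{equation}\label{eq:mse}
\E\|\hat q_N-q^*\|^2\le C\Big(\frac{\sigma^2}{L^2N}+\frac{\kappa^5}{N^2}\Big).
\end{equation}
\end{itemize}
\end{theo}

The next theorem is the counterpart of \cite[Theorem~1]{ML}.

\begin{theo}\label{th:async}
Under Assumption~\ref{as:coord}, Algorithm~\ref{alg:async} has the following properties.
\begin{itemize}
\item For every $z\in\cZ$ and every real $N\ge\max(1,4\sqrt{e^0(z)})$, with $\sup\emptyset=0$,
\begin{equation}\label{eq:sup}
\E\Big[\sup_{n:\,n(z)\ge N}e^n(z)\Big]\le C\Big(\frac{\sigma_z^2}{L^2N}+\frac{\kappa^5}{N^2}\Big).
\end{equation}
Moreover, for every $n$,
\begin{equation}\label{eq:fixed}
\E[e^n(z)]\le C\Big(\frac{\sigma_z^2}{L^2N}+\frac{\kappa^5}{N^2}\Big)+2N^2\,\PP[n(z)<N].
\end{equation}
\item If almost surely every state is visited infinitely often, and $\sum_z\nu_z(1+\sigma_z^2+e^0(z))<\infty$, then $E^n\to0$ almost surely and $\E[E^n]\to0$.
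\item If $Z$ is a finite irreducible Markov chain with invariant law $\pi$, then
\begin{equation}\label{eq:markov}
\limsup_{n\to\infty}\ n\,\E[E^n]\le \frac{C}{L^2}\sum_{z}\frac{\nu_z\sigma_z^2}{\pi_z}.
\end{equation}
\end{itemize}
\end{theo}

The two theorems are proved in Appendices~\ref{app:vec} and~\ref{app:async}. The explicit bound \eqref{eq:fixed} takes the place of the convolution bound of \cite{ML}. Its three terms account for the noise, the conditioning and the lack of visits. The first two items need no Markov property. Their summability condition is automatic when $\cZ$ is finite; when $\cZ$ is infinite it replaces the condition $\E[E^1]<\infty$ of \cite{ML}. Proposition~\ref{prop:low} below shows that the leading terms are optimal up to the value of $C$.

\begin{rem}
TSS is not the recursion \eqref{eq:RL} with a special schedule. It queries points other than its current estimate, and it stores them. Our constants are very large, and we make no claim about performance at practical sample sizes.
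\end{rem}

\subsection{Extension}

Certificates also control objective values, and constraints can be included.

\begin{theo}\label{th:cvx}
Let $f$ be convex on a closed convex set $\cQ\subset H$ that contains $q_0$ and $q^*$. Suppose that $m$ is defined on $\cQ$ and that, for all $q\in\cQ$,
\[
M(q)\in\partial f(q),\qquad \|m(q,X)\|\le G\ \text{ a.s.},\qquad f(q)-f(q^*)\ge L\|q-q^*\|^2 ,
\]
with $G,L>0$. Let $\alpha\in(0,1)$ and $K=\lceil\log(2/\alpha)\rceil$. There is a method, depending only on $\cQ$, $q_0$, $N$ and $\alpha$, that uses at most $3N$ evaluations and returns $\tilde q\in\cQ$ such that
\[
\PP\Big[f(\tilde q)-f(q^*)\le\frac{CG^2K}{LN}\Big]\ge1-\alpha
\]
whenever $N\ge C\,(K+L^4+K^3/L^6+G/L+L^2/G^2)$.
\end{theo}

The method and the proof are in Appendix~\ref{app:cvx}. A $\lambda$-strongly convex objective satisfies the growth condition with $L=\lambda/2$. The bound is therefore the one that stochastic gradient descent achieves when $\lambda$ is known \cite{HLPR}. We claim the improvement over \cite{CH22} only above the stated threshold.

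\section{Some examples}\label{sec:ex}

\subsection{Drift estimation}

\paragraph{Formulation of the problem.} Let $m(q,x,z)=Lq(z)-x$, where $X(z)$ is Gaussian with mean $Lq^*(z)$ and variance $\sigma_z^2>0$. Assumption~\ref{as:coord} holds with $B=L^2$. Let $\cZ$ be finite, and let $Z$ be independent of the noise, with a law that does not depend on $q^*$.

\begin{prop}\label{prop:low}
Every estimator $q_n$ built from the first $n$ observations, even with knowledge of $L$ and $(\sigma_z)$, satisfies
\[
\sup_{q^*\in[-1,1]^{\cZ}}\E[E^n]\ge\sum_z\frac{\nu_z\sigma_z^2}{L^2\,\E[n(z)]+10\sigma_z^2}.
\]
\end{prop}

This bound is classical, and we recall the argument in Appendix~\ref{app:low}. With one state it matches the leading term of \eqref{eq:mse}. For an irreducible chain, $\E[n(z)]\sim\pi_zn$ and it matches \eqref{eq:markov}.

\subsection{Optimal stopping}

\paragraph{Formulation of the problem.} The choice between keeping a limit order and crossing the spread, considered in \cite{ML}, is a stopping problem. We take the discounted form with linear features of \cite{TVR}. Let $U$ be a finite irreducible chain with invariant law $\pi$, running reward $f$, stopping reward $s$ and discount $\rho\in[0,1)$. Let the features satisfy $\|\phi\|\le1$ and $\E_\pi[\phi\phi^\top]\succeq\omega I$ with $\omega>0$. One sample $X$ is an excursion $(U_0,\dots,U_\tau)$ from a fixed state back to itself, and
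\[
m(q,X)=\sum_{i<\tau}\phi(U_i)\Big(\phi(U_i)^\top q-f(U_i)-\rho\max\big\{s(U_{i+1}),\phi(U_{i+1})^\top q\big\}\Big).
\]
The coordinates are coupled, so Assumption~\ref{as:coord} fails in general. The field $M$ need not be differentiable at its root.

\paragraph{Result.} Put $\Delta=\phi^\top(q-q')$. The cycle formula for $\pi$ and the Cauchy--Schwarz inequality give
\begin{align*}
\ip{M(q)-M(q')}{q-q'}&\ge\E[\tau]\,\E_\pi\big[\Delta(U_0)^2-\rho|\Delta(U_0)\Delta(U_1)|\big]\\
&\ge\E[\tau](1-\rho)\omega\|q-q'\|^2 .
\end{align*}
Also, $m(\cdot,X)$ is $2\tau$-Lipschitz. Hence $M$ has a unique root $q^*$, and Assumption~\ref{as:vec} holds with $\beta=0$, $L=\E[\tau](1-\rho)\omega$, $B=8\E[\tau^2]$ and $\sigma^2=2\E\|m(q^*,X)\|^2$. So \eqref{eq:mse} holds after $N$ excursions of a single trajectory, with no knowledge of $\omega$ or of the transition matrix.

\subsection{Flat roots}\label{sec:flat}

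\paragraph{Formulation of the problem.} Keep the moment bound of Assumption~\ref{as:vec}. With $t=\|q-q^*\|$, suppose only that $\ip{M(q)}{q-q^*}\ge a\min(t^{b+1},t^2)$, for unknown $a>0$ and $b\ge1$.

\paragraph{Result.} For $s\in(0,1]$ we have $\min(t^b,t)\ge s^{b-1}(t-s)$. So Assumption~\ref{as:vec} holds with $L=as^{b-1}$ and $\beta=Ls$. Since TSS uses neither number, we may choose $s=AN^{-1/(2b)}$, with $A\ge1$ fixed and $N$ large. Then \eqref{eq:tail}, with $K=1$ and $u=5120s$, gives
\[
\limsup_{N\to\infty}\PP\big[\|\hat q_N-q^*\|>15360\,A\,N^{-1/(2b)}\big]\le\frac{C\sigma^2}{a^2A^{2b}} .
\]
One algorithm thus has error of order $N^{-1/(2b)}$ in probability for all $b\ge1$. This is the minimax order \cite[Theorem~6]{YBR}. The adaptive upper bounds of \cite{JN,YBR} carry logarithmic factors, although that of \cite{YBR} is uniform in time and also covers $b<1$.

\appendix

\section{Proof of Proposition \ref{prop:pass}}\label{app:pass}

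Assumptions 1--3 of \cite{ML} hold with $L=1$ and $B=2$. We have $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$, and the constant process $Z$ is Markov.

All steps are smaller than $1$, so $q_n\in(0,1)$ for every $n$. The sign of $q_n-X_{n+1}$ is therefore determined by $X_{n+1}$. For $n\ge1$, PASS reads
\[
q_{n+1}=q_n-\gamma_nw_n(q_n-X_{n+1}),\qquad w_n=1+\mathbf 1_{X_{n+1}=X_n}.
\]
We have $\E[w_n]=14/9$ and $\E[w_nX_{n+1}]=4/9$. So the bounded variables $\zeta_n=w_n(X_{n+1}-2/7)$ are centred. Those with even indices are independent, and so are those with odd indices. Hence $\sum\gamma_n\zeta_n$ converges almost surely, and its tails $T_n=\sum_{k\ge n}\gamma_k\zeta_k$ tend to $0$.

Set $a_n=\gamma_nw_n\in(0,1)$ and $y_n=q_n-2/7+T_n$. Then $y_{n+1}=(1-a_n)y_n+a_nT_n$. For $n\ge k\ge1$ this gives
\[
|y_{n+1}|\le|y_k|\prod_{i=k}^n(1-a_i)+\sup_{i\ge k}|T_i| .
\]
Since $\sum a_i=\infty$, letting $n\to\infty$ and then $k\to\infty$ shows that $y_n\to0$. Thus $q_n\to2/7$. \qed

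\section{Proof of Proposition \ref{prop:search}}\label{app:search}

We call a pair $(F,\varepsilon)$ \emph{admissible} if $\varepsilon>0$, $\beta\le\varepsilon$ and $\|F\|\le10\varepsilon$. We set
\[
\delta(\varepsilon)=\frac{2^{10}\varepsilon}{L},\qquad p(\varepsilon,n)=\frac{2^{40}}{n}\Big(\frac{\sigma^2}{\varepsilon^2}+\kappa\Big).
\]
The level $\varepsilon$ appears only in the analysis. The lemmas are stated for deterministic inputs. Every call uses fresh samples, so they apply conditionally on the past when the inputs are random.

\subsection{Analysis of the inner level}

The first lemma is a regret bound of a standard type \cite{OP}.

\begin{lem}\label{lem:regret}
In Algorithm~\ref{alg:run}, for every $k\le n$ and $y\in H$,
\[
\sum_{i\le k}\ip{g_i}{x_i-y}\le6r\sqrt{V_k}+\|S_k\|\,(\|y-c\|-r).
\]
\end{lem}

\begin{proof}
Let $\Phi_i=(V_i+\|S_i\|^2)^{1/2}$ and $w_i=S_{i-1}/\Phi_{i-1}$, so that $\|w_i\|\le1$ and $x_i=c-rw_i$. Put $\Delta_i=\Phi_i-\Phi_{i-1}-\ip{w_i}{g_i}$. We have
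\[
\Phi_i^2=\Phi_{i-1}^2+2\ip{S_{i-1}}{g_i}+2\|g_i\|^2 .
\]
This gives $\Phi_i\le\Phi_{i-1}+\sqrt2\|g_i\|$, hence $\Delta_i\le(1+\sqrt2)\|g_i\|$. By concavity of the square root, it also gives $\Delta_i\Phi_{i-1}\le\|g_i\|^2$. When $\Delta_i>0$, we deduce
\[
\Delta_i^2V_i\le\Delta_i^2\Phi_{i-1}^2+\Delta_i^2\|g_i\|^2\le9\|g_i\|^4,
\]
and so $\Delta_i\le3\|g_i\|^2/\sqrt{V_i}$. In all cases, $\Delta_i\le6(\sqrt{V_i}-\sqrt{V_{i-1}})$. Summing over $i$ yields
\[
\sum_{i\le k}\ip{g_i}{x_i-c}=r\Big(\sum_{i\le k}\Delta_i-\Phi_k\Big)\le r\big(6\sqrt{V_k}-\|S_k\|\big).
\]
It remains to add $\ip{S_k}{c-y}\le\|S_k\|\,\|y-c\|$.
\end{proof}

\begin{lem}\label{lem:run}
Let $(F,\varepsilon)$ be admissible, let $\delta=\delta(\varepsilon)$, and suppose that $\|c-q^*\|+r\le5\delta$. With probability at least $1-p(\varepsilon,n)$, both of the following hold for $\mathrm{RUN}(c,r,F,n)$.
\begin{itemize}
\item[(a)] If the run settles, its design is an $(F,\varepsilon)$-certificate.
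\item[(b)] If $\|c-q^*\|\le r/4$ and $r\ge\delta$, then the run settles and $\|\bar x-q^*\|\le r/8$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step (i): the good event.} Let $\xi_i=m(x_i,X_i)-M(x_i)$ and $\eta=\varepsilon/16$. Every $x_i$ is within $5\delta$ of $q^*$. So the conditional second moments of $g_i$ and of $\xi_i$ are at most $\Sigma^2=2\sigma^2+50B\delta^2+200\varepsilon^2$. Consider the three events
\[
\sqrt{V_n}\le n\eta,\qquad
\max_{k\le n}\Big\|\sum_{i\le k}\xi_i\Big\|\le n\eta,\qquad
\max_{k\le n}\Big|\sum_{i\le k}\ip{\xi_i}{x_i-c}\Big|\le n\eta r .
\]
By Markov's inequality for the first and Doob's maximal inequality for the other two, each fails with probability at most $\Sigma^2/(n\eta^2)$. Since $B\delta^2=2^{20}\kappa\varepsilon^2$, the total is at most $p(\varepsilon,n)$. When all three hold, Lemma~\ref{lem:regret} and the identity $M(x_i)+F=g_i-\xi_i$ give, for all $k\le n$ and $y\in H$,
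\begin{equation}\label{eq:key}
\sum_{i\le k}\ip{M(x_i)+F}{x_i-y}\le n\eta\,(7r+\|y-c\|)+\|S_k\|\,(\|y-c\|-r).
\end{equation}

\emph{Step (ii): proof of (a).} If the run settles at $k$, then $\|S_k\|\le\sqrt{V_k}\le n\eta$ and $k\ge n/2$. Dividing \eqref{eq:key} by $k$ gives the upper bound $2\eta(7r+2\|y-c\|)\le\varepsilon(r+\|y-c\|)$.

\emph{Step (iii): proof of (b).} Let $v=\frac1n\sum_{i\le n}\|x_i-q^*\|^2$. Take $k=n$ and $y=q^*$ in \eqref{eq:key}. The last term is non-positive, and $\|x_i-q^*\|\le5r/4$. Assumption~\ref{as:vec} then gives
\[
Lv\le\tfrac{29}4\eta r+\tfrac54(\|F\|+\beta)r\le16\varepsilon r .
\]
Hence $v\le\delta r/64\le r^2/64$, and $\|\bar x-q^*\|\le r/8$ by convexity.

Suppose that the run does not settle. Then $\|S_k\|^2>V_k$, and so $\|x_{k+1}-c\|>r/\sqrt2$, for the $n/2$ indices $k=n/2,\dots,n-1$. This forces $v\ge\frac12(\frac1{\sqrt2}-\frac14)^2r^2>r^2/64$, a contradiction.
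\end{proof}

\begin{lem}\label{lem:desc}
Let $(F,\varepsilon)$ be admissible and let $\delta=\delta(\varepsilon)$. Let $\cC=(c,r,\mu)$ be a design with $8r<2^T\delta$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\|c-q^*\|\le2r$ and $8r\ge\delta$;
\item[(ii)] $\cC$ is an $(F,\varepsilon)$-certificate.
\end{itemize}
With probability at least $1-Tp(\varepsilon,n)$, $\mathrm{DESCENT}(\cC,F,n,T)$ returns an $(F,\varepsilon)$-certificate of size at most $5\delta$.
\end{lem}

\begin{proof}
Since $\|c_{t+1}-c_t\|\le r_t$ and $2r_{t+1}=r_t$, the sequence $s_t=\|c_t-q^*\|+2r_t$ is always non-increasing. We apply Lemma~\ref{lem:run} once per stage, at a level at least $\varepsilon$. Each application fails with conditional probability at most $p(\varepsilon,n)$, and we work on the event that none fails.

\emph{Case (i).} We have $r_1\ge\delta$ and $r_T<2\delta$, so there is $\tau\le T$ with $r_\tau\in[\delta,2\delta)$. We claim that $\|c_t-q^*\|\le r_t/4$ for $t\le\tau$. This holds for $t=1$. If it holds for some $t<\tau$, apply Lemma~\ref{lem:run}(b) at the level $\varepsilon r_t/\delta\ge\varepsilon$. This level is admissible, and the function $\delta(\cdot)$ takes the value $r_t$ there. We get $\|c_{t+1}-q^*\|\le r_t/8=r_{t+1}/4$, which proves the claim.

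For $t\ge\tau$ we now have $s_t\le s_\tau\le\frac94r_\tau\le5\delta$, so Lemma~\ref{lem:run} applies at the level $\varepsilon$. Run $\tau$ settles by (b). The output therefore comes from a settled run $t\ge\tau$. It is a certificate by (a), and its size is at most $s_t\le5\delta$.

\emph{Case (ii), when (i) fails.} Let $d=\|c-q^*\|$. We claim that $d\le\delta/4$ and $8r\le\delta$. If $d\le2r$, this follows from the failure of (i). If $d>2r$, every $x$ in the support of $\mu$ satisfies $d/2\le\|x-q^*\|\le3d/2$. Then \eqref{eq:cert} at $y=q^*$ and Assumption~\ref{as:vec} give
\[
\tfrac14Ld^2\le\tfrac32\,(\varepsilon+\|F\|+\beta)\,d\le18\varepsilon d .
\]
So $d\le72\varepsilon/L\le\delta/4$ and $8r<4d\le\delta$, as claimed.

It follows that $s_1\le5\delta$, and Lemma~\ref{lem:run}(a) applies at the level $\varepsilon$ to every stage. The output is $\cC$ or the design of a settled run. In both cases it is a certificate of size at most $s_1$.
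\end{proof}

\subsection{Refinement of a certificate}

\begin{lem}\label{lem:mix}
Let $(F,\varepsilon)$ be admissible and let $(c',r',\mu')$ be an $(F,4\varepsilon)$-certificate. Put $g'=\int(M+F)\,d\mu'$ and suppose that $\|g-g'\|\le\varepsilon/16$. Then $(F+7g,4\varepsilon)$ is admissible. If moreover $(c'',r'',\mu'')$ is an $(F+7g,4\varepsilon)$-certificate, then the design \eqref{eq:mix} is an $(F,\varepsilon)$-certificate.
\end{lem}

\begin{proof}
Taking $y=c'-tg'$ in \eqref{eq:cert} and letting $t\to\infty$ shows that $\|g'\|\le4\varepsilon$. Hence $7\|g\|\le29\varepsilon$ and $\|F+7g\|\le39\varepsilon$, which proves admissibility.

Let $R''=r''+\|c'-c''\|$, so that $\mu''$ is supported in $\Ball(c',R'')$ and $R=r'+R''$. In particular, \eqref{eq:mix} is a design. Fix $y\in H$. The first certificate, used at the point $c'$, gives
\[
\int\ip{M(x)+F}{x-y}\,d\mu'\le4\varepsilon r'+\ip{g'}{c'-y}.
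\]
The second certificate, used at the point $y$, gives
\begin{align*}
\int\ip{M(x)+F}{x-y}\,d\mu''
&\le4\varepsilon(R''+\|y-c'\|)-7\int\ip{g}{x-y}\,d\mu''\\
&\le33\varepsilon R''+4\varepsilon\|y-c'\|-7\ip{g}{c'-y}.
\end{align*}
We add these inequalities with the weights $7/8$ and $1/8$. The resulting right-hand side is at most
\[
\tfrac{33}8\varepsilon R+\tfrac12\varepsilon\|y-c'\|+\tfrac78\ip{g'-g}{c'-y}\le\varepsilon\,(5R+\|y-c'\|).\qedhere
\]
\end{proof}

\subsection{Propagation of the error}

Let $\varepsilon_j=4^jLu/5120$ and $\delta_j=\delta(\varepsilon_j)=4^ju/5$. A call $\mathrm{SEARCH}(j,F)$ \emph{succeeds} if it returns an $(F,\varepsilon_j)$-certificate of size at most $5\delta_j$. Let $P_j$ be the supremum of its failure probability over all $F$ such that $(F,\varepsilon_j)$ is admissible. The pair $(0,\varepsilon_0)$ is admissible and $5\delta_0=u$, so it suffices to bound $P_0$.

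\paragraph{Step (i): depth $D$.} Here $r=J^22^J$ and $\delta_D=J^2u/5$. We have $\|q_0-q^*\|\le2r$, and $u\in[2^{-J},2^J]$ gives $\delta_D\le8r<2^{2J+6}\delta_D$. Case (i) of Lemma~\ref{lem:desc} yields
\[
P_D\le(2J+6)\,p(\varepsilon_D,n_D)\le8J\,p(\varepsilon_D,n_D).
\]

\paragraph{Step (ii): depth $j<D$.} Suppose that the first recursive call succeeds. Then $\mu'$ is supported within $5\delta_{j+1}=20\delta_j$ of $q^*$. Conditionally on that call, $g$ has mean $g'$ and $\E\|g-g'\|^2\le(\sigma^2+400B\delta_j^2)/n_j$. By Chebyshev's inequality, $\|g-g'\|\le\varepsilon_j/16$ outside an event of probability at most $p(\varepsilon_j,n_j)$.

By Lemma~\ref{lem:mix}, the second recursive call then has an admissible tilt, so it fails with conditional probability at most $P_{j+1}$. If it succeeds, the design \eqref{eq:mix} is an $(F,\varepsilon_j)$-certificate. The number $R$ is at most the sum of the two sizes, so $R\le40\delta_j$ and $8\cdot5R\le1600\delta_j<2^{11}\delta_j$. Case (ii) of Lemma~\ref{lem:desc} applies with $T=11$. We conclude that
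\[
P_j\le2P_{j+1}+12\,p(\varepsilon_j,n_j).
\]

\paragraph{Step (iii): summation.} Since $\varepsilon_j=4^j\varepsilon_0$ and $n_j=4^{-j}n_0$, we have
\[
p(\varepsilon_j,n_j)=\frac{2^{40}}{n_0}\Big(4^{-j}\frac{\sigma^2}{\varepsilon_0^2}+4^j\kappa\Big).
\]
Recalling that $2^D=J$, we obtain
\[
P_0\le12\sum_{j<D}2^jp(\varepsilon_j,n_j)+8J^2p(\varepsilon_D,n_D)\le\frac{2^{45}}{n_0}\Big(\frac{\sigma^2}{\varepsilon_0^2}+\kappa J^4\Big).
\]
This is the stated bound, because $\varepsilon_0=Lu/5120$. \qed

\section{Proof of Theorem \ref{th:vec}}\label{app:vec}

\paragraph{Step (i): proof of \eqref{eq:tail}.} Both $\hat q_N$ and $q^*$ lie in $\Ball(q_0,N)$, so we may assume that $u\le N$. We have $J\le2\log_2(2N)$. If $\ell=0$, then $N<128KJ^2$, and the right-hand side of \eqref{eq:tail} exceeds $1$ for a suitable $C$. Otherwise $n_0=J^2\ell\ge N/(128K)$, and Proposition~\ref{prop:search} applies.

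Call a search \emph{good} if it satisfies the conclusion of that proposition, and let $P$ be the probability that it does not. The probability that at least $K$ of the $2K-1$ searches are not good is at most $\binom{2K-1}KP^K\le(4P)^K$. This is bounded by the right-hand side of \eqref{eq:tail}.

Outside this event, at least $K$ searches are good. Any two good searches $i,l$ satisfy $\|c_i-c_l\|+r_l\le2u$, so $R_i\le2u$ when $i$ is good. Also, at least $K$ indices $l$ satisfy $\|\hat c-c_l\|+r_l\le\hat R$, and one of them must be good. Thus
\begin{equation}\label{eq:good}
\|\hat c-c_l\|+r_l\le\hat R\le2u\qquad\text{for some good search } l .
\end{equation}
Hence $\|\hat c-q^*\|\le3u$, and the projection does not increase this distance.

\paragraph{Step (ii): proof of \eqref{eq:hp}.} Let $C_1$ be the constant in \eqref{eq:tail} and take
\[
u^2=\max\Big(\frac1{N^2},\frac{2eC_1K\sigma^2}{L^2N}\Big).
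\]
If $N\ge2eC_1K\kappa\log^4(2N)$, the bracket in \eqref{eq:tail} is at most $1/e$.

\paragraph{Step (iii): proof of \eqref{eq:mse}.} Let $u_0=\max(1/N,\sigma/(L\sqrt N))$. The error is at most $2N$, so \eqref{eq:tail} with $K=5$ gives
\begin{align*}
\E\|\hat q_N-q^*\|^2&=\int_0^N18u\,\PP\big[\|\hat q_N-q^*\|>3u\big]\,du\\
&\le9u_0^2+C\int_{u_0}^\infty u\Big(\frac{u_0}u\Big)^{10}du+CN^2\Big(\frac{\kappa\log^4(2N)}N\Big)^5 .
\end{align*}
The integral equals $u_0^2/8$, and $\log^{20}(2N)/N$ is bounded by a universal constant. This proves \eqref{eq:mse}. \qed

\section{Proof of Theorem \ref{th:async}}\label{app:async}

\paragraph{Step (i): the bounds for one state.} We attach to each sample an independent uniform variable, which provides the random draws of Algorithm~\ref{alg:search}. Fix $z$, and let $\tau_j$ be the time of the $j$-th visit to $z$. This is a stopping time. On $\{\tau_j<\infty\}$, the sample $X_{\tau_j+1}$ has the law of $X(z)$ given $\cF_{\tau_j}$, and the earlier samples at $z$ are $\cF_{\tau_j}$-measurable. If the visits stop, we continue the sequence with independent copies of $X(z)$. The resulting sequence is independent and identically distributed.

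The output $\hat q_{2^i}$ of every block is now defined. The function $m_z$ satisfies Assumption~\ref{as:vec} with $\beta=0$, $\sigma=\sigma_z$ and root $q^*(z)$. When $n(z)\ge1$, we have $q_n(z)=\hat q_{2^i}$ for some $i$ with $n(z)/4<2^i\le n(z)$. Therefore
\[
\sup_{n:\,n(z)\ge N}e^n(z)\le\sum_{i:\,2^i>N/4}\big(\hat q_{2^i}-q^*(z)\big)^2 .
\]
Since $N/4\ge|q_0(z)-q^*(z)|$, the bound \eqref{eq:mse} applies to each term. Summing two geometric series gives \eqref{eq:sup}. When $n(z)<N$, we have $|q_n(z)-q_0(z)|\le N$, so $e^n(z)\le(5N/4)^2\le2N^2$. This gives \eqref{eq:fixed}.

\paragraph{Step (ii): convergence.} The supremum in \eqref{eq:sup} is non-increasing in $N$ and its expectation tends to $0$. So it tends to $0$ almost surely, and $e^n(z)\to0$ almost surely when $n(z)\to\infty$. Step (i) with $N=\max(1,4\sqrt{e^0(z)})$ also gives
\[
\E\Big[\sup_ne^n(z)\Big]\le C\big(\sigma_z^2/L^2+\kappa^5+e^0(z)\big).
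\]
Thus $\sum_z\nu_z\sup_ne^n(z)$ is integrable. Dominated convergence, first in the sum over $z$ and then in the expectation, proves the second item.

\paragraph{Step (iii): Markov chains.} For a finite irreducible chain, $\PP[n(z)<\pi_zn/2]$ decays exponentially in $n$. Indeed, the hitting time of $z$ and the return times to $z$ have exponential tails, and the return times are independent and identically distributed with mean $1/\pi_z$, so Chernoff's bound applies. Taking $N=\pi_zn/2$ in \eqref{eq:fixed} and summing over $z$ proves \eqref{eq:markov}. \qed

\section{Proof of Theorem \ref{th:cvx}}\label{app:cvx}

\paragraph{Step (i): removal of the constraint.} We use the reduction of \cite{CO} with an added quadratic penalty. Let $\Pi$ be the projection on $\cQ$. Let $d(x)=\|x-\Pi x\|$ and $v(x)=(x-\Pi x)/d(x)$, with $v=0$ on $\cQ$. For $\lambda\ge0$, define
\[
m_\lambda(x,X)=m(\Pi x,X)+\|m(\Pi x,X)\|\,v(x)+\lambda(x-\Pi x).
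\]
For $y\in\cQ$ we have $\ip{v(x)}{x-y}\ge d(x)$. Hence
\begin{equation}\label{eq:red}
\ip{m_\lambda(x,X)}{x-y}\ge\ip{m(\Pi x,X)}{\Pi x-y}+\lambda d(x)^2 .
\end{equation}
Take $\lambda=N^{1/4}$, which is at least $L$ by the condition on $N$. The mean $M_\lambda$ of $m_\lambda$ satisfies
\begin{equation}\label{eq:red2}
\ip{M_\lambda(x)}{x-q^*}\ge f(\Pi x)-f(q^*)+\lambda d(x)^2\ge\tfrac L2\|x-q^*\|^2 .
\end{equation}
Also, $\|m_\lambda(x,X)\|^2\le8G^2+2\lambda^2\|x-q^*\|^2$. So $m_\lambda$ satisfies Assumption~\ref{as:vec} with $L/2$ in place of $L$, and with $\beta=0$, $\sigma^2=8G^2$ and $\kappa=8\sqrt N/L^2$.

The method applies TSS to $m_\lambda$ with the inputs $q_0,N,K$, and keeps the pair $(\hat c,\hat R)$. It then calls $\mathrm{RUN}(\Pi\hat c,\hat R,0,n)$ on $m_0$, with $n=2N$, and returns $\tilde q=\frac1n\sum_i\Pi x_i$. If $\ell=0$, it returns $q_0$.

\paragraph{Step (ii): the ball contains a good point.} Let $u=C_2(G/L)\sqrt{K/N}$, where the universal constant $C_2\ge1$ is chosen so that the $\sigma$-term in the bracket of \eqref{eq:tail} is at most $1/(2e)$. The $\kappa$-term is at most
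\[
\frac{CK\log^4(2N)}{L^2\sqrt N}\le\frac{CK}{L^2N^{1/3}}.
\]
If the constant in the condition on $N$ is large enough, this term is also at most $1/(2e)$, and $\ell>0$. The same condition gives $u\in[1/N,N]$ and $\|q_0-q^*\|\le G/L\le N$. So \eqref{eq:good} holds with probability at least $1-e^{-K}$.

On this event, set $y=\int\Pi x\,d\mu_l(x)\in\cQ$. Since $\Pi$ is non-expansive, $\|y-\Pi\hat c\|\le\hat R\le2u$. Jensen's inequality, \eqref{eq:red2} and the certificate of the good search $l$ give
\[
f(y)-f(q^*)\le\int\ip{M_\lambda(x)}{x-q^*}\,d\mu_l(x)\le Lu^2 .
\]

\paragraph{Step (iii): the last run.} We condition on the searches, so that $y$ is fixed. Lemma~\ref{lem:regret}, inequality \eqref{eq:red} with $\lambda=0$ and the bound $\|m_0\|\le2G$ give
\[
\sum_{i\le n}\ip{m(\Pi x_i,X_i)}{\Pi x_i-y}\le12\,G\hat R\sqrt n .
\]
The martingale differences $\ip{M(\Pi x_i)-m(\Pi x_i,X_i)}{\Pi x_i-y}$ are bounded by $4G\hat R$. By Azuma's inequality, their sum is at most $4G\hat R\sqrt{2nK}$ with probability at least $1-e^{-K}$. By convexity, $f(\tilde q)-f(y)\le CG\hat R\sqrt{K/n}$. Altogether, with probability at least $1-2e^{-K}\ge1-\alpha$,
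\[
f(\tilde q)-f(q^*)\le Lu^2+CGu\sqrt{K/N}\le\frac{CG^2K}{LN}.
\]
This is the claimed bound. \qed

\section{Proof of Proposition \ref{prop:low}}\label{app:low}

Give the coordinates of $q^*$ independent priors with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. The Fisher information of this density is $\pi^2<10$. Condition on the path of $Z$, on the other coordinates of $q^*$ and on the samples at the other states. What remains is a Gaussian model for $q^*(z)$ with Fisher information $n(z)L^2/\sigma_z^2$. The van Trees inequality \cite{GL} bounds the Bayes risk from below by the inverse of the sum of these two informations. By Jensen's inequality, the unconditional Bayes risk at $z$ is at least $(\E[n(z)]L^2/\sigma_z^2+10)^{-1}$. We multiply by $\nu_z$, sum over $z$, and bound the Bayes risk by the supremum. \qed

\end{document}
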